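\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\silu}{\mathrm{SiLU}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Can an MLP Absorb Its Skip Connection on Normalized Inputs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bias-free gated MLP cannot absorb its skip connection on $\R^d$. The known proof examines the origin, a point that RMS normalization removes from the input. We determine how much of this obstruction survives on the unit sphere. Exact absorption remains impossible at every width and depth, for SwiGLU, GeGLU, ReGLU and $\relu^2$. For SwiGLU and GeGLU, however, a single MLP of fixed width comes arbitrarily close. For a residual block of width $O(d)$, the least such width lies between $d^2/4-O(d)$ and $d^2/2+O(d)$. The lower bound holds for all weights and for every input distribution with a density on the sphere. Two MLPs with a normalization between them need only linear width. For ReGLU and $\relu^2$ no fixed size suffices, and error $\eps$ takes depth $(1+o(1))\log_2\log(1/\eps)$ at any sufficiently large fixed width.
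\end{abstract}

\section{Introduction}

The feedforward blocks of current language models combine a skip connection, a gated MLP without biases \citep{shazeer2020}, and RMS normalization \citep{zhang2019}. \citet{mk2026} studied the first two ingredients and proved that $x+\MLP(x)$ is never computed on $\R^d$ by gated MLPs alone, whatever their width or depth. The reason is that a gated MLP has zero Jacobian at the origin, while the skip does not.

The third ingredient puts the input on a sphere. There is then no origin to expand at and no ray to scale along. We therefore ask for which residual-free networks $H$
\begin{equation}\label{eq:absorb}
x+\MLP(x)=H(x)\qquad\text{for all }\|x\|=1,
\end{equation}
either exactly or up to an error that tends to zero while the size of $H$ stays fixed. The second version decides whether exact impossibility can be strengthened to a positive lower bound on the loss.

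\paragraph{Relation to earlier work.}
The closest results are the impossibility theorems of \citet{mk2026}. They remark that distinct blocks may be arbitrarily close, without determining when this happens. \citet[Appendix~C.2]{yang2026} use scaling along rays to show that a bias-free SwiGLU unit cannot equal a GELU unit. \citet{arefin2026} study gated blocks through tensor rank, and note that a SiLU unit matching a cubic term brings along terms of other degrees. \citet{ni2026} show that extra width can neutralize a normalization placed next to an activation, and leave residual architectures aside. It is known that small weights let a network of fixed size approximate a polynomial \citep{lin2017}, and that such families of networks are often not closed \citep{petersen2021}. Our constructions for smooth gates use this device. We know of no earlier lower bound for \eqref{eq:absorb}.

\paragraph{Contributions.}
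Equation \eqref{eq:absorb} has no exact solution on any open part of the sphere, even with normalization between the layers of $H$ (Theorem~\ref{thm:exact}). Our main result is that, for one SwiGLU or GeGLU layer, this strengthens to a positive error up to width of order $d^2$ and no further (Theorem~\ref{thm:main} and Corollary~\ref{cor:loss}). The bounds are asymptotically within a factor of two. With two layers the strengthening fails already at linear width (Proposition~\ref{prop:two}). For ReGLU and $\relu^2$ it holds at every size, and we find the leading term of the depth needed for a given error (Theorem~\ref{thm:depth}). The appendices contain the proofs.

\section{Setup}

Let $d\ge2$ and let $\Sph$ be the Euclidean unit sphere of $\R^d$. An \emph{MLP of width $n$} is a map
\[
P(x)=\sum_{i=1}^n c_i\,g(a_i^\top x)\,(b_i^\top x),\qquad g(u)=u\,s(u),
\]
with arbitrary real vectors $a_i,b_i,c_i$. For SwiGLU ($g=\silu$) the function $s$ is logistic, for GeGLU ($g=\gelu$) it is the Gaussian distribution function $\Phi$, and for ReGLU ($g=\relu$) it is the unit step. A $\relu^2$ MLP is a ReGLU MLP with $b_i=a_i$. All MLPs in a given statement are of the same one of these four types.

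Write $\nu(y)=y/\|y\|$. This is RMSNorm without its numerical stabilizer, with the gain moved into the next weight matrices. A \emph{residual-free network of depth $L$} is
\[
H=P_L\circ\nu\circ P_{L-1}\circ\cdots\circ\nu\circ P_1 ,
\]
where the MLPs $P_l$ may have any intermediate dimensions. It is defined where no argument of $\nu$ vanishes.

\paragraph{Problem setup.}
The target is always
\[
T(x)=Mx+\MLP(x),\qquad x\in\Sph,
\]
where $M\neq0$ is a $d\times d$ matrix and $\MLP$ has width $N$ and arbitrary weights. A block in a post-norm stack has this form, with $M$ the preceding gain. A pre-norm block $y\mapsto y+\MLP(\nu(y))$ loses all access to $\|y\|$ when its skip is removed, so it should be compared on a shell $\|y\|=r$. This gives $M=rI_d$.

\paragraph{Small gates.}
As in \citet{mk2026}, we use the identity $g(u)-g(-u)=u$. For SiLU and GELU the even part of $g$ is $\kappa u^2+O(u^4)$ with $\kappa=s'(0)>0$. Hence
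\begin{equation}\label{eq:small}
g_\delta(u):=\frac{g(\delta u)}{\kappa\delta^2}=u^2+\frac{u}{2\kappa\delta}+O(\delta^2u^4).
\end{equation}

\section{Exact absorption: impossibility at every depth}\label{sec:exact}

\begin{theorem}[Exact absorption]\label{thm:exact}
For each of the four types, no residual-free network $H$, of any depth and widths, agrees with $T$ on a nonempty open subset of $\Sph$. If $\nu\circ H=\nu\circ T$ on such a subset, then $Mx$ and $\MLP(x)$ are linearly dependent at each of its points.
\end{theorem}

The exception in the second sentence does occur. The MLP $(g(x_1)+g(-x_1))\,x$ has width $2d$, and its normalization is the identity wherever $x_1\neq0$. So a normalized network can pass $x$ along. It cannot add $x$ to the output of an MLP.

The obstruction is algebraic. A neuron is a quadratic form in its input multiplied by a value of $s$, so the square root inside $\nu$ enters only through its square or through the argument of $s$. On a great circle with angle $\theta$, every output therefore lies in a field generated by $\tan\theta$ and values of $s$. We prove that this field does not contain $\cos\theta$, which the skip requires.

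\section{SwiGLU and GeGLU: a quadratic threshold}\label{sec:smooth}

\begin{theorem}[Absorption in the limit]\label{thm:main}
Let $g\in\{\silu,\gelu\}$ and let $M$ have rank $\rho$.
\begin{enumerate}
\item[(i)] $T$ is a uniform limit on $\Sph$ of MLPs of width $N+\min\{\rho(d+1),\,d(d+7)/2\}$.
\item[(ii)] If MLPs of width $n$ converge to $T$ in measure on some subset of $\Sph$ of positive surface measure, then
\[
n\ \ge\ \frac{\rho\,(2d-\rho-1)}{4}-N .
\]
\end{enumerate}
\end{theorem}

Part (ii) puts no bound on the weights, so it allows arbitrarily fine cancellation between neurons.

\paragraph{Where the threshold comes from.}
On the sphere, $x$ equals the cubic map $\|x\|^2x$. By \eqref{eq:small}, a neuron with a small gate supplies one cubic term, and about $d^2/2$ terms suffice. This corresponds to the classical problem of writing $\|x\|^4$ in terms of fourth powers \citep{reznick1992}.

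The lower bound must exclude every other method as well. An MLP is defined off the sphere, so the error has a normal derivative $q$. Suppose that no output direction makes $q$ small. Then the first derivatives of the MLP approximately span the products of $\rho$ independent functions with $d-1$ coordinates. These products span at least $\rho(d-1)-\binom\rho2$ dimensions, and each neuron supplies two. Suppose instead that $q$ is small in some output direction. A narrow MLP satisfies a second-order differential equation, which forces all higher normal derivatives to be small too. The approximation then extends to infinite order along a ray, where no fixed width can achieve it.

\begin{corollary}[Best achievable loss]\label{cor:loss}
Let $g\in\{\silu,\gelu\}$, let $M$ be invertible, and let $x$ have a density on $\Sph$. The infimum of $\mathbb E\|P(x)-T(x)\|^2$ over MLPs $P$ of width $n$ is positive if $n<d(d-1)/4-N$. It is zero, and is not attained, if $n\ge N+d(d+7)/2$.
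\end{corollary}

At the customary width $n=N=4d$, the infimum is thus positive for every $d\ge34$. A second layer removes the quadratic cost.

\begin{proposition}[Two layers]\label{prop:two}
Let $g\in\{\silu,\gelu\}$. There are MLPs $P_1^\delta:\R^d\to\R^{d+1}$ of width $2d+2$ and $P_2:\R^{d+1}\to\R^d$ of width $N+d$ such that $P_2\circ\nu\circ P_1^\delta\to T$ as $\delta\to0$, uniformly on $\{x\in\Sph:x_1\neq0\}$.
\end{proposition}

\section{ReGLU and $\relu^2$: doubly logarithmic depth}\label{sec:homog}

For these activations, shrinking a gate produces no cubic term. The homogeneous form of the skip is $\|x\|\,Mx$, so the network has to approximate a square root. Normalization supplies the division needed for Newton's method, and that method turns out to be asymptotically optimal.

\begin{theorem}[Depth for error $\eps$]\label{thm:depth}
Consider ReGLU or $\relu^2$, and fix $T$ and $W\ge N+4d(d+1)$. Let $L(\eps)$ be the least depth of a residual-free network with widths at most $W$ that is within $\eps$ of $T$ almost everywhere on $\Sph$. As $\eps\to0$,
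\[
\log_2\log\frac1\eps-O\Bigl(\log\log\log\frac1\eps\Bigr)\ \le\ L(\eps)\ \le\ \log_2\log\frac1\eps+O(1).
\]
The lower bound holds for every fixed $W$.
\end{theorem}

Doubly logarithmic depth also arises when rational networks approximate the ReLU \citep{boulle2020}. Our lower bound combines piece counting in the manner of \citet{telgarsky2016} with a parity argument on one piece.

\section{Discussion}

\paragraph{The role of normalization.}
The threshold is finite only because the inputs are normalized. On a set of positive volume in $\R^d$, Steps 1 and 4 of Appendix~\ref{app:nec} apply directly and show that no fixed width suffices for one layer.

\paragraph{The role of the gate.}
\citet{mk2026} need only that $g$ vanishes at $0$ and is differentiable there. Theorem~\ref{thm:main}(ii) is false in that generality. For $g=\tanh^2$ we have $g(\alpha x_1)Mx\to Mx$ almost everywhere as $\alpha\to\infty$, so $d$ extra neurons suffice.

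\paragraph{Open problems.}
We do not determine the constant between $1/4$ and $1/2$. The lower bound is empty once $N\ge d(d-1)/4$, and we expect that $-N$ can be replaced by $+N$ for generic targets. Its proof uses compactness, so it gives no numerical value for the positive loss in Corollary~\ref{cor:loss}.

\appendix

\section{Proofs for Section~\ref{sec:exact}}

Here a \emph{germ} is a germ of an analytic function of one variable at a fixed point, and $\mathcal F$ is the field of complex meromorphic germs.

\subsection{Transcendence of the gates}

We use the theorem of \citet{ax1971}: if germs $v_1,\dots,v_p$, with $p\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\C(v_1,\dots,v_p,e^{v_1},\dots,e^{v_p})$ has transcendence degree at least $p+1$ over $\C$. We need an analogue for $\Phi$, which we prove by Ax's method of differential forms.

\begin{lemma}\label{lem:phi}
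Let $u_1,\dots,u_m$, with $m\ge1$, be nonconstant germs such that $u_i\neq\pm u_j$ for $i\neq j$. Then $\C(u_1,\dots,u_m,\Phi(u_1),\dots,\Phi(u_m))$ has transcendence degree at least $m+1$ over $\C$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the space of K\"ahler differentials of $\mathcal F$ over $\C$. Elements of $\mathcal F$ are algebraically independent exactly when their differentials are $\mathcal F$-linearly independent. The derivation of $\mathcal F$ gives a contraction and a Lie derivative,
\[
\iota(f\,\dd h)=fh',\qquad \mathcal L(f\,\dd h)=f'\,\dd h+f\,\dd(h').
\]
Forms in $\ker\mathcal L$ that are independent over $\C$ are independent over $\mathcal F$. To see this, apply $\mathcal L$ to a shortest relation having one coefficient equal to $1$.

Put $\Phi_j=\Phi(u_j)$, $\phi_j=\Phi'(u_j)$, and
\[
\omega_j=\frac{\dd\phi_j}{\phi_j}+u_j\,\dd u_j,\qquad
\xi_j=\dd\Phi_j-\phi_j\,\dd u_j-\Phi_j\,\omega_j .
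\]
From $\phi_j'=-u_ju_j'\phi_j$ and $\Phi_j'=\phi_ju_j'$ we get $\mathcal L\omega_j=0$ and $\mathcal L(\dd\Phi_j-\phi_j\dd u_j)=\Phi_j'\omega_j$. Thus both forms lie in $\ker\mathcal L$, and they also lie in $\ker\iota$. Their exterior derivatives are
\[
\dd\omega_j=0,\qquad \dd\xi_j=\omega_j\wedge\xi_j .
\]
A nonconstant germ is algebraically independent of its exponential. Hence $\omega_j\neq0$, and $\omega_i=\omega_j$ only if $u_i^2-u_j^2$ is constant.

Let $\mathcal W$ be the $\C$-span of the $\omega_j$, and let $\mathcal C=\{c\in\C^m:\sum_jc_j\xi_j\in\mathcal W\}$. It suffices to show $\mathcal C=0$. Indeed, a basis of $\mathcal W$, the $\xi_j$ and $\dd u_1$ are then independent over $\mathcal F$, since $\iota(\dd u_1)\neq0$. They lie in the span of $\mathcal W$ and the forms $\dd u_j,\dd\Phi_j$, so the latter span at least $m+1$ dimensions.

Suppose $\mathcal C\neq0$. Exterior differentiation gives, for each $c\in\mathcal C$,
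\begin{equation}\label{eq:wedge}
\sum_jc_j\,\omega_j\wedge\xi_j=0 .
\end{equation}
Choose a $\C$-valued linear functional $\lambda$ on the $\C$-span of all $\omega_j,\xi_j$ that separates unequal $\omega_j$. By the independence statement above, it extends $\mathcal F$-linearly to $\Omega$. Contracting \eqref{eq:wedge} with $\lambda$ shows that $(\lambda(\omega_j)c_j)_j\in\mathcal C$. By polynomial interpolation, $\mathcal C$ contains a nonzero $c$ on whose support all $\omega_j$ equal a single form $\omega$.

Fix an index $i$ in this support and put $w=u_i^2$. On the support, $u_j^2=w+\beta_j$ with distinct constants $\beta_j$. By \eqref{eq:wedge}, $\sum_jc_j\xi_j\in\mathcal F\omega$. So the differential of $\Psi=\sum_jc_j\Phi_j$ lies in the span of $\dd w$ and $\dd(e^{-w/2})$. Therefore $\Psi$ is algebraic over the rational function field $k=\C(w,e^{-w/2})$. Also
\[
\partial_w\Psi=e^{-w/2}\sum_j\frac{\tilde c_j}{u_j},
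\]
where the sum runs over the support and the $\tilde c_j$ are nonzero constants.

Take a finite Galois extension of $k$ containing $\Psi$ and these $u_j$. The derivation $\partial_w$ extends uniquely and commutes with the automorphisms $\tau$. The sign characters $\chi_j(\tau)=\tau(u_j)/u_j$ are distinct, because $(w+\beta_j)(w+\beta_{j'})$ is not a square in $k$ for $j\neq j'$. The average of $\chi_i(\tau)\,\tau(\Psi)$ therefore has $w$-derivative $\tilde c_ie^{-w/2}/u_i$. Its $u_i$-derivative is $2\tilde c_ie^{-u_i^2/2}$. This contradicts Liouville's theorem that $e^{-u^2/2}$ has no primitive in an elementary extension of $\C(u)$ \citep{rosenlicht1972}.
\end{proof}

\begin{lemma}\label{lem:cos}
Let $s$ be logistic or $\Phi$, and let $K_0=\R(\tan\theta)$. Let $u_1,\dots,u_m$ be real germs whose squares lie in $K=K_0(s(u_1),\dots,s(u_m))$. Then $\cos\theta\notin K$.
\end{lemma}

\begin{proof}
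For logistic $s$, choose integer combinations $v_1,\dots,v_p$ of the $u_j$ that form a basis of the group they generate modulo constants. Then $K=K_0(e^{v_1},\dots,e^{v_p})$, and each $v_i$ is algebraic over $K$. By Ax's theorem, $K$ has transcendence degree at least $p+1$ over $\R$. So $K$ is purely transcendental over $K_0$.

For $s=\Phi$, discard constant $u_j$ and repetitions up to sign. This leaves $K$ unchanged, since $\Phi(-u)=1-\Phi(u)$. Lemma~\ref{lem:phi} then gives the same conclusion.

In both cases, every element of $K$ that is algebraic over $K_0$ lies in $K_0$. Now $\cos^2\theta\in K_0$, but $\cos\theta\notin K_0$ because it does not have period $\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Take $z$ in the open set and a unit vector $z'\perp z$. Restrict to the great circle
\[
x(\theta)=\cos\theta\,(z+z'\tan\theta).
\]
All products $x_ix_j$ lie in $K_0$. For smooth gates, work with germs at $\theta=0$. For the step gate, shrink an interval layer by layer until every gate argument is identically zero or has constant sign, and work with germs there. Such intervals exist arbitrarily close to $0$.

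Suppose a field contains $\R$ and all products $y_iy_j$ of the input coordinates of a layer. It then contains $u^2$ for each gate argument $u=a^\top y$. After adjoining the values $s(u)$, it contains each neuron $s(u)(a^\top y)(b^\top y)$ and hence the coordinates of the output $Y$. It also contains $\nu(Y)_i\nu(Y)_j=Y_iY_j/\|Y\|^2$, so the argument continues to the next layer.

Thus the coordinates of $H$ and $\MLP$ lie in one field $K$ of the kind in Lemma~\ref{lem:cos}. For the step gate, $K=K_0$. In all cases $\cos\theta\notin K$, and so $K\cap(\cos\theta)K=\{0\}$. The coordinates of $Mx$ lie in $(\cos\theta)K$.

If $H=T$, then $Mx=H-\MLP$ vanishes on the arc. By continuity $Mz=0$ for every $z$ in the open set, contradicting $M\neq0$. If $\nu\circ H=\nu\circ T$, then $H\wedge Mx=-H\wedge\MLP$, and both sides vanish for the same reason. Hence $Mz$ and $\MLP(z)$ are multiples of the nonzero vector $H(z)$. \qed

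\section{Proofs for Section~\ref{sec:smooth}}

In this appendix $g$ is SiLU or GELU, and $e_1,\dots,e_d$ is the standard basis.

\subsection{Sufficiency}

Let $a_0,\dots,a_d$ be the vertices of a regular simplex with $\sum_ja_j=0$ and $\sum_ja_ja_j^\top=I_d$. By \eqref{eq:small}, $\sum_jg_\delta(a_j^\top x)=1+O(\delta^2)$ on $\Sph$. Writing $M$ as a sum of $\rho$ matrices of rank one shows that $\sum_jg_\delta(a_j^\top x)Mx$ is an MLP of width $\rho(d+1)$. It converges uniformly to $Mx$.

For the other bound, start from the $\binom d2$ neurons
\[
F_\delta(x)=\sum_{j<k}(e_j+e_k)\,g_\delta(x_j+x_k)\,(x_j+x_k).
\]
With $p=\sum_kx_k$, the cubic and quadratic terms of coordinate $j$ are given by
\begin{align*}
\sum_{k\neq j}(x_j+x_k)^3&=3\|x\|^2x_j+x_j^2\bigl((d-8)x_j+3p\bigr)+\sum_kx_k^3,\\
\sum_{k\neq j}(x_j+x_k)^2&=x_j\bigl((d-4)x_j+2p\bigr)+\sum_kx_k^2 .
\end{align*}
So, up to $O(\delta^2)$, the map $F_\delta(x)-3\|x\|^2x$ is a sum of $2d$ terms $c\,\bigl(x_j^2\ell+x_j\ell'/(2\kappa\delta)\bigr)$. Here $c$ is $e_j$ or the all-ones vector, and $\ell,\ell'$ are linear forms independent of $\delta$. Each such term equals
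\[
\tfrac12\,c\,\bigl(g_\delta(x_j)(\ell+\ell')+g_\delta(-x_j)(\ell-\ell')\bigr)+O(\delta^2).
\]
Subtract these $4d$ neurons and multiply by $M/3$. The result has width $\binom d2+4d=d(d+7)/2$ and converges uniformly to $Mx$. Adding the $N$ neurons of $\MLP$ proves Theorem~\ref{thm:main}(i).

\subsection{Two lemmas on derivatives}

A sequence of smooth functions \emph{converges in jets} at a point if each derivative, of every order including zero, converges there. This is preserved by products, differentiation, and composition with a fixed smooth change of variables.

The functions $\exp$ and $\Phi$ are definable in the Pfaffian closure of the real field, which is o-minimal \citep{speissegger1999}. We use the following consequence \citep[Chapter~3]{dries1998}: in a definable family of subsets of $\R$, the number of connected components is uniformly bounded.

\begin{lemma}\label{lem:tame}
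Let $f_k$ belong to one definable family of smooth functions on a bounded open box. If $f_k\to0$ in measure on a measurable set $G$, then a subsequence converges to $0$ in jets at almost every point of $G$.
\end{lemma}

\begin{proof}
There is a constant $B$ such that, for all $k$ and all $\eps,\eta>0$, the set $\{|f_k|\le\eps,\ |\partial_jf_k|>\eta\}$ meets each line parallel to the $j$-th axis in at most $B$ intervals. On each interval $\partial_jf_k$ has constant sign, so the length is at most $2\eps/\eta$. By Fubini's theorem,
\[
\bigl|G\cap\{|\partial_jf_k|>\eta\}\bigr|\le\bigl|G\cap\{|f_k|>\eps\}\bigr|+O(B\eps/\eta).
\]
Letting $k\to\infty$ and then $\eps\to0$ shows that $\partial_jf_k\to0$ in measure on $G$. Derivatives of a definable family are definable, so the same holds for every derivative. A diagonal subsequence converges almost everywhere for all of them.
\end{proof}

\begin{lemma}\label{lem:ray}
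For fixed $m$, no sequence of functions $\sum_{i=1}^m\gamma_i\,g(\alpha_it)$, with real $\gamma_i,\alpha_i$, converges to the constant $1$ in jets at $t=1$.
\end{lemma}

\begin{proof}
Otherwise, dividing by $t$ gives combinations of the $s(\alpha_it)$ that converge to $1/t$. We suppress the sequence index $k$ on the parameters.

\emph{GELU.} Differentiate, change sign and substitute $\tau=t^2$. This gives sums $h_k(\tau)$ of $m$ exponentials that converge to $1/\tau$ in jets at $1$. The matrices $\bigl((-1)^{p+q}h_k^{(p+q)}(1)\bigr)_{0\le p,q\le m}$ have rank at most $m$. Their limit $\bigl((p+q)!\bigr)$ is the Gram matrix of $1,u,\dots,u^m$ for the weight $e^{-u}$ on $(0,\infty)$. It has rank $m+1$, a contradiction.

\emph{SiLU.} After renaming parameters, $\gamma_0+\sum_i\gamma_i\tanh(\alpha_it)\to1/t$ with $\alpha_i\ge0$. Pass to a subsequence on which each $\alpha_i$ converges in $[0,\infty]$. Write the function as $B_k+Z_k$, where
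\[
Z_k=\sum_{i:\,\alpha_i\to\infty}\gamma_i\bigl(\tanh(\alpha_it)-1\bigr).
\]

If a sequence of the form $Z_k$ converges in jets, its limit is zero. Indeed, multiplying by $\prod_{\alpha_i\to\infty}(1+e^{-2\alpha_it})$ does not change the limit, and gives a combination of at most $2^m$ exponentials $e^{-\lambda t}$ with every $\lambda\to\infty$. The operator $\prod_\lambda(1+\lambda^{-1}\partial_t)$ does not change the limit either, and it annihilates this combination.

To treat $B_k$, let $\psi(\beta,t)=\tanh(\sqrt\beta\,t)/\sqrt\beta$, which is analytic near $[0,\infty)\times\R$. Group the bounded $\alpha_i^2$ by their limit $\beta$. In a group of size $p$, the functions $\psi(\alpha_i^2,\cdot)$ lie in the span of the $p$ Newton divided differences of $\psi$ at these nodes, repetitions allowed. These divided differences converge in jets to $\partial_\beta^j\psi(\beta,\cdot)/j!$ for $0\le j<p$.

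The limits from all groups, together with the constant $1$, are analytic on $\R$ and linearly independent. For $\beta>0$, the $j$-th limit has a pole of order exactly $j+1$ at $\pi i/(2\sqrt\beta)$, where the limits with smaller $\beta$ are regular. For $\beta=0$, it is a nonzero multiple of $t^{2j+1}$.

Expand $B_k$ in the divided differences and the constant $1$. Let $\Gamma_k$ be the maximum of $1$ and the norm of the coefficient vector. Along a subsequence, the coefficients divided by $\Gamma_k$ converge and $1/\Gamma_k\to\zeta$. Then $B_k/\Gamma_k$ tends to a function $B$ analytic on $\R$. Consequently $Z_k/\Gamma_k$ converges, its limit is zero, and $B=\zeta/t$ on $(0,\infty)$. Analyticity at $0$ forces $\zeta=0$ and $B=0$. But if $\zeta=0$, the limiting coefficient vector has norm $1$, contradicting linear independence.
\end{proof}

\subsection{Necessity}\label{app:nec}

Put $m=n+N$ and suppose, contrary to Theorem~\ref{thm:main}(ii), that
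\begin{equation}\label{eq:narrow}
2m<\rho(d-1)-\binom\rho2 .
\end{equation}
Subtract $\MLP$ from the approximating sequence and keep $\rho$ output coordinates for which the rows of $M$ are independent. This gives a $\rho\times d$ matrix $A$ of rank $\rho$ and MLPs $P_k:\R^d\to\R^\rho$ of width $m$. The errors $R_k(x)=P_k(x)-Ax$ tend to zero in measure on a subset of $\Sph$ of positive measure. Write $a_i,b_i,c_i$ for the weights of $P_k$. We pass to subsequences without changing notation.

\paragraph{Step 1: choosing a point.}
By \eqref{eq:narrow}, $2m<\binom{d+1}2$. So there is a symmetric matrix $Q_k$ of norm $1$ with $a_i^\top Q_ka_i=a_i^\top Q_kb_i=0$ for all $i$. The Hessian of a neuron is a combination of $a_ia_i^\top$ and $a_ib_i^\top+b_ia_i^\top$. Hence
\begin{equation}\label{eq:pde}
\sum_{j,l}(Q_k)_{jl}\,\partial_j\partial_lR_k=0\qquad\text{on }\R^d .
\end{equation}
We may assume $Q_k\to Q\neq0$. The set $\{z\in\Sph:z^\top Qz=0\}$ is null. By Lemma~\ref{lem:tame}, applied in a chart to each output coordinate, we can therefore choose $z$ with $z^\top Qz\neq0$ at which $R_k|_\Sph\to0$ in jets.

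Rotate the input so that $z=e_d$, and use the chart $x(v)=(v,\sqrt{1-\|v\|^2})$ for $v$ near $0\in\R^{d-1}$.

\paragraph{Step 2: the first normal derivative.}
Define
\[
q_k(v)=\frac{(\partial_dR_k)(x(v))}{\sqrt{1-\|v\|^2}}\in\R^\rho .
\]
For $j<d$, the chain rule gives
\begin{equation}\label{eq:chain}
(\partial_jP_k)(x(v))-Ae_j=v_j\,q_k(v)+\partial_{v_j}\bigl[R_k(x(v))\bigr].
\end{equation}
The last term tends to zero in jets at $0$. For every $j$, each coordinate of $(\partial_jP_k)(x(v))$ lies in the space $U_k$ spanned by the $2m$ functions
\[
g(a_i^\top x(v)),\qquad g'(a_i^\top x(v))\,b_i^\top x(v).
\]

Let $J_r$ denote the Taylor polynomial of degree $r$ at $0$, and give polynomials the Euclidean norm of their coefficients. We claim that for every fixed $r$,
\begin{equation}\label{eq:claim}
\min_{\|y\|=1}\bigl\|J_r(y^\top q_k)\bigr\|\longrightarrow0 .
\end{equation}
If not, the minimum is at least some $\eta>0$ along a subsequence. There are then vectors $y_{k,1},\dots,y_{k,\rho}$ of norm at most $1/\eta$ for which the polynomials $J_r(y_{k,l}^\top q_k)$ are orthonormal. We may assume that they converge to orthonormal polynomials $p_1,\dots,p_\rho$. Since the $y_{k,l}$ are bounded, \eqref{eq:chain} yields
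\[
(J_{r+1}-J_0)\bigl[y_{k,l}^\top(\partial_jP_k)(x(v))\bigr]\longrightarrow v_j\,p_l\qquad(j<d,\ l\le\rho).
\]
The left sides lie in $(J_{r+1}-J_0)U_k$, of dimension at most $2m$. Rank cannot increase in a limit, so the polynomials $v_jp_l$ span at most $2m$ dimensions.

We now count leading monomials, a standard device in lower bounds by partial derivatives \citep{nisan1996,gupta2014}. For a fixed monomial order, the span of the $p_l$ has a basis with distinct leading monomials $\mu_1,\dots,\mu_\rho$. For $l\neq l'$, the sets $\{v_j\mu_l\}_{j<d}$ and $\{v_j\mu_{l'}\}_{j<d}$ share at most one element, since the equation $\mu_l/\mu_{l'}=v_{j'}/v_j$ determines $j$ and $j'$. So the span of the $v_jp_l$ has at least $\rho(d-1)-\binom\rho2$ distinct leading monomials. This contradicts \eqref{eq:narrow} and proves \eqref{eq:claim}.

Let $r$ grow sufficiently slowly with $k$, and take minimizers $y_k$ in \eqref{eq:claim}. The scalar functions $u_k=y_k^\top R_k$ then satisfy
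\begin{equation}\label{eq:cauchy}
u_k(x(v))\to0\quad\text{and}\quad(\partial_du_k)(x(v))\to0\qquad\text{in jets at }v=0 .
\end{equation}

\paragraph{Step 3: all normal derivatives.}
Use coordinates $(v,t)$ near $z$ given by $x=x(v)+te_d$, so that $\partial_t=\partial_d$. In these coordinates, the coefficient of $\partial_t^2$ in \eqref{eq:pde} equals $z^\top Q_kz$ at $(0,0)$, and this has a nonzero limit. Dividing by that coefficient expresses $\partial_t^2u_k$ as a combination of derivatives of $u_k$ of order at most one in $t$. The coefficients of this combination converge in jets at $(0,0)$.

By \eqref{eq:cauchy}, $\partial_v^\beta\partial_t^ju_k(0,0)\to0$ for $j\le1$ and every multi-index $\beta$. Differentiating the expression for $\partial_t^2u_k$ and inducting on $j$ gives the same for all $j$. Thus $u_k\to0$ in jets at $z$, as a function on $\R^d$.

\paragraph{Step 4: restricting to a ray.}
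We may assume $y_k\to y$ with $\|y\|=1$. Since $A$ has rank $\rho$, there is a vector $w$ with $y^\top Aw=1$. Put $\alpha_i=a_i^\top z$. For suitable scalars $\gamma_i,\gamma_i'$, the derivative in direction $w$ is
\[
(\partial_wu_k)(tz)=\sum_{i=1}^m\bigl(\gamma_i\,g(\alpha_it)+\gamma_i'\,t\,g'(\alpha_it)\bigr)-y_k^\top Aw .
\]
By Step 3, the sum converges to $1$ in jets at $t=1$. Now $t\,g'(\alpha t)=\partial_\alpha g(\alpha t)$. Replace each such term by a difference quotient in $\alpha$, with step so small that the derivatives of the sum of order at most $k$ change by at most $1/k$ at $t=1$. The resulting sums have $2m$ terms and contradict Lemma~\ref{lem:ray}. This proves Theorem~\ref{thm:main}(ii). \qed

\subsection{Proof of Corollary~\ref{cor:loss}}

If the loss tends to zero, the MLPs converge in measure on any set where the density is bounded below by a positive constant. Some such set has positive measure, so Theorem~\ref{thm:main}(ii) gives the first claim. Part (i) gives infimum zero in the second range. An MLP attaining it would equal $T$ on a set of positive measure, hence on all of $\Sph$ by analyticity. Theorem~\ref{thm:exact} excludes this. \qed

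\subsection{Proof of Proposition~\ref{prop:two}}

By \eqref{eq:small},
\[
P_1^\delta(x):=\Bigl(\tfrac12\bigl(g_\delta(x_1)+g_\delta(-x_1)\bigr)x,\ \bigl(g(x_1)-g(-x_1)\bigr)x_1\Bigr)=x_1^2\,\bigl((1+O(\delta^2))\,x,\ 1\bigr).
\]
This MLP has width $2d+2$. Normalization removes the factor $x_1^2$, so $\nu(P_1^\delta(x))=(x,1)/\sqrt2+O(\delta^2)$ uniformly for $x_1\neq0$. The MLP
\[
P_2(y,t)=\MLP(\sqrt2\,y)+\frac{\sqrt2}{g(1)}\,g(\sqrt2\,t)\,My
\]
has width $N+d$, is Lipschitz on the unit ball, and sends $(x,1)/\sqrt2$ to $T(x)$. \qed

\section{Proofs for Section~\ref{sec:homog}}

\subsection{Sufficiency}

For ReGLU, use the layers
\begin{align*}
P_1(x)&=\bigl(\|x\|_1\,x,\ \|x\|^2\bigr),\\
P_l(y,t)&=\bigl(2g(t)\,y,\ g(t)\,t+\|y\|^2\bigr)\qquad(1<l<L),\\
P_L(y,t)&=2\bigl(g(t)\,My+\MLP(y)\bigr).
\end{align*}
Since $g(u)+g(-u)=|u|$ and $g(u)-g(-u)=u$, their widths are $2d(d+1)$, $3d+1$ and $N+d$.

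After each layer but the last, the output is a positive multiple of $(x,t)$ for some $t>0$. Initially $t=1/\|x\|_1\in[d^{-1/2},1]$. Each middle layer replaces $t$ by $(t+1/t)/2$, which squares $\zeta=(t-1)/(t+1)$. Before the last layer we therefore have $|\zeta|\le(1-d^{-1/2})^{2^{L-2}}$. The output is
\[
\frac{2\bigl(t\,Mx+\MLP(x)\bigr)}{1+t^2}=T(x)-\frac{2\zeta^2}{1+\zeta^2}\,Mx-\frac{2\zeta}{1+\zeta^2}\,\MLP(x).
\]
So depth $\log_2\log(1/\eps)+O(1)$ gives error at most $\eps/2$ everywhere.

For $\relu^2$, replace each neuron $g(u)v$ outside $\MLP$ by $\bigl(g(u+\delta v)^2-g(u)^2\bigr)/(2\delta)$. This converges to $g(u)v$ uniformly on bounded sets. The arguments of $\nu$ above are bounded away from zero, so a small $\delta$ adds error at most $\eps/2$. The widths remain at most $N+4d(d+1)$.

\subsection{Necessity}

It suffices to treat ReGLU. Let $H$ have depth $L$, widths at most $W$, and error at most $\eps$ almost everywhere. Fix an output coordinate whose row $w$ of $M$ is nonzero. By Fubini's theorem, the error bound holds almost everywhere on some great circle through $w/\|w\|$. Parametrize this circle so that $w^\top x(\theta)=\|w\|\cos\theta$.

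Put $Y_0=x(\theta)$ and $Y_l=P_l(Y_{l-1})$. Each layer is positively homogeneous of degree two, so $H=Y_L/\|Y_{L-1}\|^2$ wherever $H$ is defined. The coordinates of $Y_l$ are piecewise homogeneous polynomials of degree $2^l$ in $\cos\theta$ and $\sin\theta$. On a piece for $Y_{l-1}$ inside $(0,\pi/3)$, each gate argument of layer $l$ vanishes identically or at most $2^{l-1}$ times. Each layer thus multiplies the number of pieces by at most $2^LW$. Including the gates of $\MLP$, we find an interval $I\subseteq(0,\pi/3)$ of length
\[
h\ge(N+1)^{-1}(2^LW)^{-L}
\]
on which no gate changes sign.

On $I$, the chosen coordinate of $H-\MLP$ equals $A/B$ almost everywhere, where $B=\|Y_{L-1}\|^2$. Both $A$ and $B$ are trigonometric polynomials of period $\pi$ and degree at most $D=2^L+2$. Extend them to all $\theta$ by the same formulas, and set $R=A-\|w\|B\cos\theta$. Let $b>0$ be the maximum of $B$ on the closure of $I$, attained at $\theta_0$. Then $|R|\le\eps b$ on that closure, while
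\begin{equation}\label{eq:anti}
R(\theta_0+\pi)-R(\theta_0)=2\|w\|\,b\cos\theta_0\ge\|w\|\,b .
\end{equation}

We finish with a standard extrapolation estimate. The function $e^{iD\theta}R$ is a polynomial of degree at most $2D$ in $e^{i\theta}$. Interpolate it at $2D+1$ equally spaced points of the closure of $I$. The chord between nodes $j$ and $k$ has length at least $h|j-k|/(\pi D)$, so Lagrange's formula gives
\[
\max_\theta|R|\le\eps b\,\Bigl(\frac{2\pi D}{h}\Bigr)^{2D}\sum_{j=0}^{2D}\frac1{j!\,(2D-j)!}\le\eps b\,\Bigl(\frac{2\pi e}{h}\Bigr)^{2D}.
\]
Together with \eqref{eq:anti}, this yields $\eps\ge\frac12\|w\|\,\bigl(h/(2\pi e)\bigr)^{2D}$. For fixed $T$ and $W$ we conclude that $\log(1/\eps)=O(L^22^L)$, which gives the lower bound of Theorem~\ref{thm:depth}. \qed

\begin{thebibliography}{99}

\bibitem[Arefin et al.(2026)]{arefin2026}
M.~R. Arefin, F.~Heidari, I.~Rish, and G.~Rabusseau. CP-MLPs: A tensor-rank theory of tied and untied MLP blocks. arXiv:2611.13647, 2026.

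\bibitem[Ax(1971)]{ax1971}
J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem[Boull\'e et al.(2020)]{boulle2020}
N.~Boull\'e, Y.~Nakatsukasa, and A.~Townsend. Rational neural networks. In \emph{NeurIPS}, 2020.

\bibitem[van den Dries(1998)]{dries1998}
L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Gupta et al.(2014)]{gupta2014}
A.~Gupta, P.~Kamath, N.~Kayal, and R.~Saptharishi. Approaching the chasm at depth four. \emph{Journal of the ACM}, 61(6), 2014.

\bibitem[Lin et al.(2017)]{lin2017}
H.~W. Lin, M.~Tegmark, and D.~Rolnick. Why does deep and cheap learning work so well? \emph{Journal of Statistical Physics}, 168:1223--1247, 2017.

\bibitem[Mijoski and Karbevski(2026)]{mk2026}
A.~Mijoski and M.~Karbevski. Can an MLP absorb its skip connection exactly? arXiv:2604.23705, 2026.

\bibitem[Ni et al.(2026)]{ni2026}
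Y.~Ni, Y.~Guo, J.~Luo, W.~Wu, and L.~Huang. Activation-adjacent layer normalization: Effects on approximation power. arXiv:2610.21527, 2026.

\bibitem[Nisan and Wigderson(1996)]{nisan1996}
N.~Nisan and A.~Wigderson. Lower bounds on arithmetic circuits via partial derivatives. \emph{Computational Complexity}, 6:217--234, 1996.

\bibitem[Petersen et al.(2021)]{petersen2021}
P.~Petersen, M.~Raslan, and F.~Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Foundations of Computational Mathematics}, 21:375--444, 2021.

\bibitem[Reznick(1992)]{reznick1992}
B.~Reznick. Sums of even powers of real linear forms. \emph{Memoirs of the American Mathematical Society}, 96(463), 1992.

\bibitem[Rosenlicht(1972)]{rosenlicht1972}
M.~Rosenlicht. Integration in finite terms. \emph{American Mathematical Monthly}, 79:963--972, 1972.

\bibitem[Shazeer(2020)]{shazeer2020}
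N.~Shazeer. GLU variants improve Transformer. arXiv:2002.05202, 2020.

\bibitem[Speissegger(1999)]{speissegger1999}
P.~Speissegger. The Pfaffian closure of an o-minimal structure. \emph{Journal f\"ur die reine und angewandte Mathematik}, 508:189--211, 1999.

\bibitem[Telgarsky(2016)]{telgarsky2016}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem[Yang et al.(2026)]{yang2026}
K.~Yang, Y.~Jang, H.~Moon, H.~Jang, T.~Lee, H.~Lee, J.~Lee, J.~Park, and H.~Lim. Knowledge-preserving LLM architecture standardization: Analytic normalizer mapping with equal-size distillation. arXiv:2605.25676, 2026.

\bibitem[Zhang and Sennrich(2019)]{zhang2019}
B.~Zhang and R.~Sennrich. Root mean square layer normalization. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
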